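# Unique continuation and controllability across a moving point of strong degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $u_t-(|x-\gamma(t)|^\alpha u_x)_x=0$ on $(0,1)$, where $\alpha\ge1$, $\gamma$ is a continuous path in $(0,1)$, and a Dirichlet control acts at $x=0$. If $\gamma$ is constant, no control gets past the degeneracy. For every $\alpha\ge 1$ and every Hölder continuous $\gamma$, we prove that null controllability holds if and only if $\gamma$ is not nondecreasing. For $1\le\alpha<2$, the same condition characterizes unique continuation for the adjoint problem, and approximate controllability, among all continuous paths. In this range of $\alpha$, it characterizes null controllability among the paths with a given concave modulus of continuity $\omega$ exactly when $\int_0^{1/2}\frac{\omega(t)}{t\log(1/t)}\,dt<\infty$.

**Keywords:** degenerate parabolic equations; moving degeneracy; unique continuation; null controllability; total positivity

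**AMS Subject Classification:** 35K65; 93B05; 93B07; 35B60

## 1. Introduction

A diffusion coefficient that vanishes fast enough at a point turns that point into a perfect insulator. This paper asks what is left of the insulation when the point moves.

The case of a point at rest is well understood. For the operator $u_t-(x^\alpha u_x)_x$ on $(0,1)$, null controllability by controls supported away from $0$ holds if and only if $\alpha<2$, see [4]. Cannarsa, Tort and Yamamoto [5] proved unique continuation from the degenerate endpoint for $\alpha<1$, and deduced approximate controllability by a Dirichlet control placed there. Null controllability was later obtained in [9, 13].

It was pointed out in [5] that the usual passage from distributed to boundary controls would require controlling an equation from one side of an interior degeneracy. Cannarsa, Ferretti and Martinez [3] settled this problem for $u_t-(|x|^\alpha u_x)_x$ with $0<\alpha<2$: it can be done if and only if $\alpha<1$. For $\alpha\ge1$ the two sides decouple, so controls are needed on both, as in [7]. Degenerate equations with time-dependent coefficients or domains have also been studied, for instance in [8, 12], with the degeneracy located at an endpoint.

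Here we let the degeneracy travel along a continuous path $\gamma:[0,T]\to(0,1)$ and consider, for $\alpha\ge1$,

$$
\begin{cases}
u_t-(|x-\gamma(t)|^\alpha u_x)_x=0 & (x,t)\in Q:=(0,1)\times(0,T)\\
u(0,t)=g(t),\quad u(1,t)=0 & t\in(0,T)\\
u(x,0)=u_0(x) & x\in(0,1).
\end{cases}
\tag{1.1}
$$

We know of no earlier work on the controllability of (1.1). The answer is governed by whether the degeneracy ever moves towards the control:

$$
\gamma(t)<\gamma(s)\quad\text{for some }0\le s<t\le T. \tag{H}
$$

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes at $0$ and only there. We write $\gamma\in C^\omega$ if $|\gamma(t)-\gamma(s)|\le C\omega(|t-s|)$ for some $C$. We prove the following (Theorems 4.1 and 4.2).

* For every $\alpha\ge1$ and Hölder continuous $\gamma$, problem (1.1) is null controllable if and only if (H) holds.
* For $1\le\alpha<2$ and continuous $\gamma$, it is approximately controllable if and only if (H) holds.
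* For $1\le\alpha<2$, condition (H) implies null controllability for all $\gamma\in C^\omega$ if and only if

$$
\int_0^{1/2}\frac{\omega(t)}{t\log(1/t)}\,dt<\infty. \tag{D}
$$

So an arbitrarily small Hölder displacement in the right direction removes both obstructions of the static theory, the one at $\alpha=1$ and the one at $\alpha=2$. No speed is required: the path may be nowhere differentiable, or a Cantor staircase which is at rest for almost every time. A modulus behaving like $(\log\log(1/t))^{-q}$ near $0$ satisfies (D) exactly when $q>1$.

The problem has no fixed spectral decomposition. In the moving frame it has a drift $\gamma'$, which is only a distribution and does not vanish at the degeneracy. We therefore use neither moments nor Carleman estimates, and count sign changes instead. First, a solution is exponentially close to one with few sign changes. Second, such a solution is bounded by its boundary flux, provided that some other solution carries more oscillations across the degeneracy. We construct this other solution by leading non-intersecting diffusion paths through the moving point.

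Several tools are classical: Sturm's nodal argument (see [1]), the Karlin–McGregor formula [10], Davies' exponential weights [6], an entropy computation in the manner of Nash [15], and the Lebeau–Robbiano iteration in the telescoping form of [14]. Comparison with an oscillating function is a familiar device in the theory of $n$-widths [16]. The closest method we know in control theory is that of Zhu [17], who uses determinants of solutions and Cramer's rule to observe the nondegenerate heat equation with a bounded potential.

Section 2 contains the basic estimate. Section 3 derives unique continuation and observability from it. Section 4 gives the controllability results and shows that (D) cannot be weakened.

## 2. An interpolation estimate across a moving degeneracy

We first fix the functional setting. The norm of $L^2(0,1)$ is denoted by $\|\cdot\|$. Let $\alpha\ge1$ and $b>0$, and let $\xi:[0,T]\to[b,1-b]$ be continuous. In Section 4, $\xi$ will be the reversed path $\gamma(T-\cdot)$. Consider

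$$
v_t=(av_x)_x\ \text{ in }Q,\qquad v(0,t)=v(1,t)=0,\qquad a(x,t):=|x-\xi(t)|^\alpha. \tag{2.1}
$$

The *flux* of $v$ is $F(t):=(av_x)(0,t)$.

A *bounded solution* of (2.1) is a function $v\in L^\infty(Q)$, weakly continuous from $[0,T]$ to $L^2(0,1)$, with the following properties. For a.e. $t$, $v(\cdot,t)$ is locally absolutely continuous on $[0,1]\setminus\{\xi(t)\}$ and vanishes at $0$ and $1$. Its pointwise derivative satisfies $\sqrt a\,v_x\in L^2(Q)$, and the equation holds in $\mathcal D'(Q)$.

By mollification, choose smooth functions $a_n$ on $\mathbb R\times[0,T]$, each bounded together with its derivatives and bounded below by a positive constant, such that

$$
a\le a_n\le a+\tfrac1n,\qquad \partial_xa_n\to a_x\ \text{ boundedly a.e.}\qquad\text{on }[-5,5]\times[0,T].
$$

The *regularized problem* is (2.1) with $a_n$ in place of $a$.

**Lemma 2.1.** *For every $v_0\in L^\infty(0,1)$ there is a unique bounded solution with $v(0)=v_0$. It satisfies*

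$$
\|v(t)\|\le\|v_0\|,\qquad \|F\|_{L^1(0,T)}\le\|v_0\|, \tag{2.2}
$$

*so that $v$ and $F$ are defined by density for all $v_0\in L^2(0,1)$.*

*Let $v_n$ solve the regularized problem, with data in $C_c^\infty(0,1)$ converging to $v_0$ in $L^2(0,1)$. Then $v_n(t)\rightharpoonup v(t)$ for every $t$, the fluxes converge in $L^1(0,T)$, and $v_n\to v$ locally uniformly in $\{t>0,\ x\ne\xi(t)\}$. The same holds for any other initial time.*

*Proof.* Let $v$ be a bounded solution, extended oddly across $0$ and $1$. Let $v^h$ be its convolution in $x$ with a standard even mollifier supported in $(-h,h)$. Then

$$
\frac d{dt}\int_0^1vv^h\,dx=-2\int_0^1av_xv^h_x\,dx .
$$

Where $|x-\xi(t)|>2h$, the values of $a(\cdot,t)$ on $(x-h,x+h)$ are comparable. Elsewhere $|v^h_x|\le C\|v\|_\infty/h$. Hence

$$
\int_Qa(v_x^h)^2\le C\int_Qav_x^2+CTh^{\alpha-1}\|v\|_\infty^2 .
$$

Since $\alpha\ge1$, the functions $\sqrt a\,v_x^h$ are bounded in $L^2(Q)$. They converge a.e., hence weakly, to $\sqrt a\,v_x$. Thus $\|v(t)\|$ is nonincreasing, which gives uniqueness.

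The regularized problem satisfies the maximum principle, the energy estimate and (2.2). To check the flux bound, note that for nonnegative data $F\ge0$ and $\frac d{dt}\int v\,dx\le-F$. If the data are uniformly bounded, every weak limit of $v_n$ is therefore a bounded solution. The equation bounds $\partial_tv_n$ in $L^2(0,T;H^{-1})$, which gives weak convergence at each time. The De Giorgi–Nash estimates [11] give locally uniform convergence away from the path.

Near $x=0$, the even extension of $q=\partial_xv_n$ solves $q_t=(a_nq_x+q\,\partial_xa_n)_x$, with $a_n$ extended evenly. This equation is uniformly parabolic with uniformly bounded coefficients. By the same estimates, the fluxes converge locally uniformly in $(0,T]$, and uniformly on $[0,T]$ for a fixed datum in $C_c^\infty(0,1)$. The remaining assertions follow by density from (2.2). ∎

**Example 2.2.** Suppose that $\xi$ is nonincreasing, and let $v_0\ge0$ be bounded, nonzero and supported in $(\xi(0),1)$. Then $F=0$ but $v(T)\neq0$.

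Indeed, $v\ge0$ and $F\ge0$. For $h<b$, the function $\psi=\min\{1,(\xi(t)-x)_+/h\}$ is nonincreasing in $t$. Test the equation with $\psi$, frozen in time on the intervals of a partition of $[0,T]$, and refine the partition. This gives

$$
\int_0^TF\,dt\le\int_Q|av_x\psi_x|\le (Th^{\alpha-1})^{1/2}\Big(\int_{\{0<\xi(t)-x<h\}}av_x^2\Big)^{1/2},
$$

which tends to $0$ with $h$. On the other hand, $v(T)>0$ on $(\xi(0),1)$ by Harnack's inequality.

### 2.1. Statement of the estimate

Two notions describe a displacement of $\xi$ to the right.

An interval $[s,s']$ is an *$(\ell,\delta)$-rise* if $\xi(s')-\xi(s)=\ell>0$ and $|\xi(t)-\xi(t')|\le\ell/8$ for all $t,t'\in[s,s']$ with $|t-t'|\le\delta$. Its length then exceeds $2\delta$.

An interval $J=[s,s']$ is a *$(d,\mu)$-gate*, where $d,\mu>0$, if there is an interval $Y\subset(0,1)$ of length $d$ such that, for each $y\in Y$, the function

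$$
G_y(t):=\int_s^t|\xi(\tau)-y|^\alpha\operatorname{sgn}(\xi(\tau)-y)\,d\tau
$$

satisfies $\min_JG_y\le\min\{G_y(s),G_y(s')\}-\mu$. Taking for $Y$ the middle half of $[\xi(s),\xi(s')]$, we see that

$$
\text{every $(\ell,\delta)$-rise is an }\big(\ell/2,\ (\ell/8)^\alpha\delta\big)\text{-gate}. \tag{2.3}
$$

**Theorem 2.3.** *Let $0\le t_0<t_1<t_2\le T$, $\Lambda\ge1$ and $N\in\mathbb N$. Assume one of the following:*

*(a) $\alpha<2$ and $N\ge1+\frac6{2-\alpha}\sqrt{\Lambda/(t_1-t_0)}$;*

*(b) $[t_0,t_1]$ is an $(\ell,\delta)$-rise, $\Lambda\ge(8/\ell)^\alpha/\delta$ and $N\ge14\Lambda/\ell$.*

*Assume that $[t_1,t_2]$ contains $K$ non-overlapping $(d,\mu)$-gates of total length $L$. Let $m\in\mathbb N$ and $r\in(0,1/4]$ satisfy*

$$
Km\ge2N,\qquad m\mu\ge2^{\alpha+1},\qquad T(2r)^\alpha\le\mu, \tag{2.4}
$$

*and set $E:=m\log(1/r)+m^2r^{\alpha-1}L/(Kd)$. Then every solution of (2.1) satisfies, with $C=C(\alpha)$,*

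$$
\|v(t_2)\|\le K^2e^{CE}\Big(\|F\|_{L^1(t_1,t_2)}+e^{-\Lambda}\|v(t_0)\|\Big). \tag{2.5}
$$

Before proving the theorem, we record the form in which it is used when $\alpha<2$.

**Corollary 2.4.** *Let $1\le\alpha<2$. There is $N_0=N_0(\alpha,T)$ with the following property. If (a) holds with $N\ge N_0$, and $[t_1,t_2]$ is an $(\ell,\delta)$-rise with $\ell,\delta\ge N^{-1/100}$, then (2.5) holds with $\exp(N^{11/6})$ in place of $K^2e^{CE}$.*

*Proof.* If $\alpha>1$, use (2.3) and take $K=1$, $m=2N$ and $r=N^{-1/(\alpha-1)}$. Then (2.4) holds for large $N$, and $E\le C(N\log N+N/\ell)$.

Let $\alpha=1$. Divide $[t_1,t_2]$ into $R=\lceil N^{1/5}\rceil$ intervals $J_i$ of equal length $h$. For large $N$ we have $\delta/R\le h\le T/R\le\delta$. If $\xi_i$ is the mean of $\xi$ over $J_i$, then $\xi_R-\xi_1\ge3\ell/4$. So the positive increments $\xi_{i+1}-\xi_i$ with $i$ of a suitable fixed parity add up to at least $3\ell/8$. Since $\sum_{K\ge1}1/(5K^2)<3/8$, there is $K\le R$ such that $K$ of these increments are at least $\ell/(5K^2)$.

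For such an index $i$, let $y$ lie in the middle half of $[\xi_i,\xi_{i+1}]$. Then $G_y$ loses at least $h\ell/(20K^2)$ across $J_i$, and gains at least this amount across $J_{i+1}$. We obtain $K$ non-overlapping gates $J_i\cup J_{i+1}$, with

$$
d=\frac{\ell}{10K^2},\qquad \mu=\frac{h\ell}{20K^2}\ge cN^{-3/5-1/50},\qquad L=2Kh .
$$

Take $m=\lceil2N/K\rceil\ge N^{4/5}$ and $r=1/N$. Then (2.4) holds for large $N$, and $E\le C(N\log N+N^2h/\ell)\le CN^{1.81}$. ∎

### 2.2. Proof of Theorem 2.3

By Lemma 2.1, it suffices to prove (2.5) for the regularized problem, with $v(t_0)\in C_c^\infty(0,1)$ and $n$ large independently of $v$. We work in this setting throughout the subsection. We repeatedly use the following planar fact: the endpoints of two disjoint paths in a rectangle cannot alternate along its boundary.

Let $\mathcal Z_N$ be the set of functions $f\in C([0,1])$, vanishing at $0$ and $1$, for which there are no points $x_0<\dots<x_N$ with $f(x_{i-1})f(x_i)<0$ for all $i$.

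For a connected component $D$ of $\{v\ne0\}$ in $[0,1]\times[t_0,t_1]$, put $v_D=v\mathbf 1_D$. Call $D$ *persistent* if $\|v_D(t_1)\|>e^{-\Lambda}\|v_D(t_0)\|$.

**Lemma 2.5.** *Assume (a) or (b), and let $f$ be the sum of $v_D(t_1)$ over the persistent components. For large $n$,*

$$
f\in\mathcal Z_N,\qquad \|v(t_1)-f\|\le e^{-\Lambda}\|v(t_0)\| .
$$

*Proof.* The inequality holds because the components are disjoint. Each $v_D$ is Lipschitz. Multiplying the equation by $e^{2kx}v_D$, where $k\ge0$, we get

$$
\frac12\frac d{dt}\int e^{2kx}v_D^2\,dx=-\int a_ne^{2kx}\big((v_D)_x^2+2kv_D(v_D)_x\big)\,dx\le k^2\int a_ne^{2kx}v_D^2\,dx. \tag{2.6}
$$

With $k=0$, this shows that $\|v_D\|$ is nonincreasing. It also shows that a persistent component has nonempty sections at all times and satisfies

$$
\int_{t_0}^{t_1}e_D\,dt\le\Lambda,\qquad\text{where } e_D:=\|v_D\|^{-2}\int a\,(v_D)_x^2\,dx. \tag{2.7}
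$$

Fix a point on the top side in each persistent component. By the planar fact, any two bottom points of two such components are in the same order as the chosen top points. By the maximum principle, a point $(x,t)\in D$ can be joined to the bottom within $D$ without exceeding time $t$. So the same order holds at time $t$. The convex hulls $I_D(t)$ of the sections of the persistent components are therefore disjoint intervals, in an order that does not depend on $t$. It remains to show that there are at most $N$ of them.

*Case (a).* Consider $j\ge2$ persistent components. At each time, at least $j-1$ of the intervals do not contain $\xi(t)$. Suppose, say, that $I_D(t)=\xi(t)+(p,q)$ with $p\ge0$. By the Cauchy–Schwarz inequality,

$$
\frac1{e_D}\le\int_p^q\!\int_y^qz^{-\alpha}\,dz\,dy\le\Big(\int_{I_D(t)}a^{-1/2}\,dx\Big)^2 .
$$

Since $\int_0^1a^{-1/2}dx\le4/(2-\alpha)$, convexity gives $\sum e_D\ge(j-1)^3(2-\alpha)^2/16$. By (2.7), the time integral of this sum is at most $j\Lambda\le2(j-1)\Lambda$. Hence $j\le N$.

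*Case (b).* Let $j=\lfloor6\Lambda/\ell\rfloor+1$, so that $2j\le N$. Suppose that there are $2j+1$ persistent components. Let $D$ be the middle one, and set $A(t)=\sup_{I_D(t)}a(\cdot,t)$.

On one side of $I_D(t)$ we have $a\ge A(t)$, and that side contains $j$ of the intervals. By Poincaré's inequality and convexity, their quotients in (2.7) add up to at least $\pi^2j^3A(t)$. With $h:=\Lambda/j^2$, it follows that

$$
\int_{t_0}^{t_1}A\,dt\le\frac{(2j+1)\Lambda}{\pi^2j^3}\le\frac h3<\frac1\Lambda\le(\ell/8)^\alpha\delta .
$$

Thus $A<(\ell/8)^\alpha$ at some $s\in[t_0,t_0+\delta]$ and at some $s'\in[t_1-\delta,t_1]$. Then $I_D(s)$ lies to the left of $\xi(t_0)+\ell/4$, and $I_D(s')$ lies to the right of $\xi(t_0)+3\ell/4$.

For large $n$ we have $\int_{t_0}^{t_1}(A+1/n)\,dt\le h$. So (2.6) gives $\|v_D(s')\|\le e^{k^2h-k\ell/2}\|v_D(s)\|$. For $k=\ell/(4h)$, the exponent equals $-\ell^2j^2/(16\Lambda)<-\Lambda$. This contradicts the persistence of $D$. ∎

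We now construct the oscillating solution. A *particle* is a diffusion process on $\mathbb R$ with generator $\partial_x(a_n\partial_x)$. A *tube* is a set $\{p(t)<x<q(t),\ s\le t\le s'\}$, where $p<q$ are continuous and piecewise $C^1$. Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$, and set

$$
\psi(x,t)=\frac1{q(t)-p(t)}\,\varphi^2\Big(\frac{x-p(t)}{q(t)-p(t)}\Big).
$$

The particle *of the tube* starts at time $s$ with density $\psi(\cdot,s)$. The *cost* of the tube is $-\log P$, where $P$ is the probability that this particle stays in the tube until time $s'$.

**Lemma 2.6.** *The cost of a tube is at most*

$$
C\int_s^{s'}\Big(\frac{\sup a_n}{(q-p)^2}+\frac{p'^2+q'^2}{\inf a_n}\Big)dt .
$$

*Here $C$ depends only on $\varphi$, and the supremum and infimum are taken over the section at time $t$.*

*Proof.* Let $\rho$ be the sum of a constant $\varepsilon>0$ and the density of the particle killed on leaving the tube. It solves the regularized equation inside the tube. Moreover $\psi_t+(V\psi)_x=0$, where $V$ is affine in $x$, with $V(p)=p'$ and $V(q)=q'$.

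Set $\mathcal H=\int\psi\log(\psi/\rho)\,dx$ and $\zeta=\partial_x\log(\psi/\rho)$. Integrating by parts, we find

$$
\mathcal H'=\int\psi\Big(\zeta\Big(V+a_n\frac{\psi_x}\psi\Big)-a_n\zeta^2\Big)dx\le\frac12\int\Big(\frac{\psi V^2}{a_n}+a_n\frac{\psi_x^2}\psi\Big)dx,
$$

the integrals being over $\{\psi>0\}$. We have $\mathcal H(s)\le0$. Jensen's inequality gives $\mathcal H(s')\ge-\log\big(P+\varepsilon(q-p)(s')\big)$. Integrate in time and let $\varepsilon\to0$. ∎

The next lemma is the main step. The tubes contract towards a point $y$, wait there while the degeneracy passes over them, and expand on the other side.

**Lemma 2.7.** *Let $J=[s,s']$ be a $(d,\mu)$-gate, and let $m,r$ be as in Theorem 2.3. For large $n$, there are $m$ adjacent disjoint tubes over a common subinterval of $J$ with the following properties. Their boundaries are nonincreasing in time. Their initial sections have length $2/m$ and lie in $(1,5)$, and their final sections lie in $(-4,0)$. Each has cost at most*

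$$
C(\alpha)\big(m\log(1/r)+m^2r^{\alpha-1}|J|/d\big).
$$

*Proof.* By Fubini's theorem, there is $y\in Y$ such that the set $U=\{t\in J:|\xi(t)-y|<2r\}$ has measure $|U|\le4r|J|/d$. Put $\eta=\xi-y$, and let $t_*$ minimize $G_y$ on $J$. Then

$$
\int_{t_*}^t\eta_-^\alpha\le\int_{t_*}^t\eta_+^\alpha\quad(t_*\le t\le s'),\qquad\quad\int_{t_*}^{s'}\eta_+^\alpha\ge\mu. \tag{2.8}
$$

For $t\ge t_*$, define a nondecreasing function $W$ by

$$
WW'=m\kappa^\alpha,\qquad\kappa:=(\eta+W-3r)_+,\qquad W(t_*)=2r .
$$

We claim that $W$ reaches the value $2$ at some time $s_+\le s'$. Suppose not. Since $\eta_+\le\kappa+r$, (2.8) and (2.4) give $\mu\le2^{\alpha-1}\int_{t_*}^{s'}\kappa^\alpha+\mu/2$. Hence $W(s')^2\ge2^{1-\alpha}m\mu\ge4$, a contradiction.

For $t_*\le t\le s_+$, divide the interval

$$
B(t)=\big(y+3r-2W(t),\ y+3r-W(t)\big)
$$

into $m$ equal parts. These are the sections of the tubes. If $\kappa=0$, the tubes are at rest. If $\kappa>0$, then $a\ge\kappa^\alpha$ on $B(t)$. Consequently,

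$$
\int_{t_*}^{s_+}\frac{W'^2}{\inf_Ba_n}\,dt\le m\int_{t_*}^{s_+}\frac{W'}W\,dt=m\log\frac1r. \tag{2.9}
$$

Next, $\sup_Ba\le(|\eta|+2W)^\alpha$. From the definition of $\kappa$ and $W\ge2r$,

$$
W\le\kappa+\eta_-+3r,\qquad r\le\kappa+\eta_-+r\mathbf 1_U,\qquad\eta_+\le2\kappa+2r\mathbf 1_U .
$$

Combining these inequalities with the first part of (2.8), we obtain

$$
H(t):=\int_{t_*}^t(|\eta|+2W)^\alpha\le C\int_{t_*}^t\big(\kappa^\alpha+r^\alpha\mathbf 1_U\big)\le C\Big(\frac{W(t)^2}m+r^\alpha|U|\Big).
$$

An integration by parts gives

$$
m^2\int_{t_*}^{s_+}\frac{H'}{W^2}=m^2\Big(\frac{H(s_+)}4+2\int_{t_*}^{s_+}\frac{HW'}{W^3}\Big)\le C\Big(m\log\frac1r+m^2r^{\alpha-2}|U|\Big). \tag{2.10}
$$

Replacing $\sup_Ba$ by $\sup_Ba_n$ adds at most $m^2T/(nr^2)$, which is at most $1$ for large $n$.

For $t\le t_*$, perform the same construction after reflecting $x$ about $y$ and $t$ about $t_*$. Property (2.8) holds for the reflected path as well. Both constructions give $B(t_*)=(y-r,y+r)$, so the tubes join. At the initial time, $B=(y-3r+2,\,y-3r+4)$. The bound on the cost follows from Lemma 2.6, (2.9) and (2.10). ∎

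**Lemma 2.8.** *Let $M\ge2N$. Let $\mathsf P$ be an $M\times M$ matrix with nonnegative entries, column sums at most $1$, and $\det\mathsf P\ge e^{-M\mathcal E}$. Then there are $c\in\mathbb R^M$ and indices $i_0<\dots<i_N$ such that*

$$
\max_j|c_j|\le Me^{2\mathcal E},\qquad(\mathsf Pc)_{i_l}=(-1)^l\quad(0\le l\le N).
$$

*Proof.* Let $\Delta_k>0$ be the largest absolute value of a minor of order $k$. By Hadamard's inequality, $\Delta_k\le1$. Hence $\prod_{k=N+1}^M\Delta_k/\Delta_{k-1}\ge e^{-M\mathcal E}$, and $\Delta_k/\Delta_{k-1}\ge e^{-2\mathcal E}$ for some $k\ge N+1$.

Take a submatrix realizing $\Delta_k$. By Cramer's rule, the entries of its inverse are bounded by $e^{2\mathcal E}$. Apply this inverse to $(1,-1,1,\dots)$, and set the remaining coordinates of $c$ equal to zero. ∎

We can now complete the proof of Theorem 2.3.

*Step 1: a solution with oscillating flux.* Fix a gate. Number the tubes of Lemma 2.7 from left to right, and let their particles be independent. Let $\tau_j$ be the first time at which the $j$-th particle hits $0$. Let $S_i$ be the set of times at which the section of the $i$-th tube contains $0$. Since the boundaries are monotone, $S_1,\dots,S_m$ are disjoint intervals in increasing order.

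We apply the argument of Karlin and McGregor [10] to

$$
\det\big(\Pr(\tau_j\in S_i)\big)_{i,j}=\sum_\pi\operatorname{sgn}(\pi)\Pr\big(\tau_j\in S_{\pi(j)}\text{ for all }j\big).
$$

Consider the event that two particles meet before either hits $0$. Exchanging their paths after the first such meeting preserves the law and reverses the sign, so this event contributes nothing. On its complement, $\tau_1\le\dots\le\tau_m$, and only the identity permutation contributes. The determinant is therefore at least the probability that every particle stays in its own tube.

Now take all $K$ gates in chronological order. They give $M=Km$ particles and $M$ intervals. The matrix $\mathsf P_{ij}=\Pr(\tau_j\in S_i)$ is block triangular, because a particle cannot hit $0$ before it starts. By Lemma 2.7, $\det\mathsf P\ge e^{-CME}$.

Let $w_j$ be the density of the $j$-th particle killed at $0$, extended by zero before its starting time. The particle starts in $(1,5)$. So $w_j$ solves the regularized equation on $[0,1]\times[t_1,t_2]$, and vanishes there for $x=0$ and for $t=t_1$. Moreover $0\le w_j\le Cm$, and the flux of $w_j$ is the density of $\tau_j$.

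Let $w=\sum c_jw_j$, with $c$ given by Lemma 2.8. Since $E\ge m$, we have

$$
\sup|w|\le K^2e^{CE},\qquad\int_{S_{i_l}}(a_nw_x)(0,t)\,dt=(-1)^l\quad(0\le l\le N). \tag{2.11}
$$

*Step 2: comparison.* Let $\tilde v$ solve the regularized problem on $[t_1,t_2]$ with the datum $f$ of Lemma 2.5, and let $\tilde F$ be its flux. Take $\theta>\|\tilde F\|_{L^1(t_1,t_2)}$, and put

$$
z=\tilde v+\theta w,\qquad\beta=\theta\sup|w| .
$$

We claim that $\sup|\tilde v(t_2)|\le2\beta$.

Suppose not. Then $|z|>\beta$ at a point of the top side of $[0,1]\times[t_1,t_2]$, while $|z|\le\beta$ on both lateral sides. By the maximum principle, there is a path $\Gamma$ from the top to the bottom on which $|z|>\beta$.

By (2.11), there are times $s_0<\dots<s_N$ with $(-1)^lz_x(0,s_l)>0$. By the maximum principle again, there is a path $\Gamma_l$ issuing from $(0,s_l)$, along which $(-1)^lz>0$ except at its origin, and which ends on the bottom or on the right side. In the latter case it meets $\Gamma$. Then $z$ has the same sign on both paths, and we divert $\Gamma_l$ along $\Gamma$ to the bottom.

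Thus every $\Gamma_l$ ends at a point $(x_l,t_1)$. Consecutive paths are disjoint, so $x_0<\dots<x_N$ by the planar fact. This is impossible, since $z(t_1)=f\in\mathcal Z_N$. The claim is proved.

Letting $\theta$ decrease to $\|\tilde F\|_{L^1(t_1,t_2)}$, we get $\|\tilde v(t_2)\|\le2K^2e^{CE}\|\tilde F\|_{L^1(t_1,t_2)}$. By Lemma 2.5 and (2.2), both $\|(v-\tilde v)(t_2)\|$ and $\|F-\tilde F\|_{L^1(t_1,t_2)}$ are at most $e^{-\Lambda}\|v(t_0)\|$. This proves (2.5). ∎

## 3. Unique continuation and observability results

Our first application requires only continuity of the path.

**Theorem 3.1.** *Let $1\le\alpha<2$, and let $\xi$ be continuous and not nonincreasing. If a solution of (2.1) with $v(0)\in L^2(0,1)$ satisfies $(av_x)(0,t)=0$ for a.e. $t\in(0,T)$, then $v\equiv0$ in $Q$.*

*Proof.* There is a rise $[t_1,t_2]$ with $t_1>0$. Apply Corollary 2.4 with $t_0=0$ and $\Lambda=cN^2$, where $c>0$ is small enough for (a) to hold. For all large $N$,

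$$
\|v(t_2)\|\le\exp(N^{11/6}-cN^2)\,\|v(0)\| .
$$

So $v(t_2)=0$, and it remains to prove backward uniqueness.

Suppose that $v(0)\ne0$, and let $t^*>0$ be the first time at which $v$ vanishes. Choose a new time $t_1\in[t^*/2,t^*)$, to be specified below. There are $\varepsilon>0$ and a nondegenerate closed interval $I\subset(0,1)\setminus\{\xi(t_1)\}$ on which $|v(t_1)|>2\varepsilon$. For large $n$, the approximations of Lemma 2.1 satisfy $|v_n(t_1)|>\varepsilon$ on $I$.

Let $\Lambda$ be large, let $N$ be the least integer satisfying (a) with $t_0=0$, and put $M=2N$. Then $M^2\le C(\alpha)\Lambda/t^*$. Let $f_n\in\mathcal Z_N$ be given by Lemma 2.5. For large $\Lambda$, the component containing $I\times\{t_1\}$ is persistent, so $|f_n|>\varepsilon$ on $I$.

Let $I'$ be whichever of $(0,b/2)$ and $(1-b/2,1)$ lies on the same side of $\xi(t_1)$ as $I$. Move the endpoints of $I$ linearly to those of $I'$ during $[t_1,t_1+1/M]$, and keep them fixed until $t^*$. Divide the resulting region into $M$ equal tubes, with final sections $I_1',\dots,I_M'$. For large $M$, the motion takes place at a fixed positive distance from $\xi$. By Lemma 2.6, each tube has cost at most

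$$
\mathcal E:=C_IM+C_bM^2(t^*-t_1).
$$

Here $C_b$ depends only on $b$, and $C_I$ denotes constants that are independent of $\Lambda$ and $n$.

Let $\mathsf P_{ij}$ be the probability that the $j$-th particle, killed at $0$ and $1$, lies in $I_i'$ at time $t^*$. The exchange argument of Section 2.2 gives $\det\mathsf P\ge e^{-M\mathcal E}$. Lemma 2.8 then provides a solution $w$ of the regularized problem on $[t_1,t^*]$ such that:

* $w(t_1)$ is supported in $I$ and bounded by $C_IM^2e^{2\mathcal E}$;
* the integrals of $w(t^*)$ over $N+1$ of the intervals $I_i'$ are alternately $1$ and $-1$.

Put $\theta=\varepsilon/(C_IM^2e^{2\mathcal E})$. The function $f_n+\theta w(t_1)$ has the same sign as $f_n$ at every point, so it belongs to $\mathcal Z_N$. The regularized problem preserves $\mathcal Z_N$: this is Sturm's theorem, obtained by joining points of alternating sign to the initial line as above. Hence the solution issued from $f_n$ has, at time $t^*$, an integral of absolute value at least $\theta$ over some $I_i'$. By Lemma 2.5,

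$$
\theta\le\max_i\Big|\int_{I_i'}v_n(t^*)\,dx\Big|+e^{-\Lambda}\|v_n(0)\| .
$$

Letting $n\to\infty$, we obtain $\varepsilon\le C_IM^2e^{2\mathcal E-\Lambda}\|v(0)\|$.

Since $M^2\le C(\alpha)\Lambda/t^*$, we may fix $t_1$ at the outset so close to $t^*$ that $2C_bM^2(t^*-t_1)\le\Lambda/2$ for all large $\Lambda$. Letting $\Lambda\to\infty$ gives a contradiction. ∎

The substitution $t=\exp(-cA^s)$ shows that, for any $c>0$ and $A>1$,

$$
\text{(D)}\iff\sum_k\omega\big(\exp(-cA^k)\big)<\infty. \tag{3.1}
$$

**Theorem 3.2.** *Assume that $\xi$ is not nonincreasing, and that either*

*(i) $1\le\alpha<2$ and $\xi\in C^\omega$ for a modulus $\omega$ satisfying (D), or*

*(ii) $\alpha\ge1$ and $\xi$ is Hölder continuous.*

*Then there is $C=C(\alpha,\xi,T)$ such that all solutions of (2.1) satisfy*

$$
\|v(T)\|\le C\int_0^T|(av_x)(0,t)|\,dt. \tag{3.2}
$$

*Proof.* Take $s<s'$ with $\xi(s)<\xi(s')$. Let $(\ell_k)$ be a summable sequence of positive numbers. For large $k$, let $\tau_k$ be the first time after $s$ at which $\xi$ equals $\xi(s)+2\sum_{i\ge k}\ell_i$. Then $[\tau_{k+1},\tau_k]$ is the union of two consecutive rises of height $\ell_k$. They will play the roles of $[t_0,t_1]$ and $[t_1,t_2]$.

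We shall choose $\ell_k$, and a sequence $\Lambda_k\to\infty$, so that for all large $k$

$$
e^{-\Lambda_{k-1}}\|v(\tau_k)\|\le\|F\|_{L^1(\tau_{k+1},\tau_k)}+e^{-\Lambda_k}\|v(\tau_{k+1})\|. \tag{3.3}
$$

Summing over $k\ge k_0$ then gives $\|v(T)\|\le\|v(\tau_{k_0})\|\le e^{\Lambda_{k_0-1}}\|F\|_{L^1(0,T)}$, which is (3.2).

*Case (i).* Let $|\xi(t)-\xi(t')|\le C_\xi\,\omega(|t-t'|)$. With $A=13/12$, set

$$
\Lambda_k=\exp(A^k),\qquad\delta_k=\exp(-A^{k/2}),\qquad\ell_k=8C_\xi\,\omega(\delta_k).
$$

The sequence $(\ell_k)$ is summable by (3.1), and $\ell_k\ge c\delta_k$ by concavity. Both rises are $(\ell_k,\delta_k)$-rises, so their lengths lie between $\delta_k$ and $T$. The least integer $N$ satisfying (a) is therefore $\Lambda_k^{1/2+o(1)}$. For large $k$, we have $\ell_k,\delta_k\ge N^{-1/100}$ and

$$
N^{11/6}=\Lambda_k^{11/12+o(1)}\le\Lambda_k^{12/13}=\Lambda_{k-1}.
$$

Corollary 2.4 gives (3.3).

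*Case (ii).* By case (i), we may assume $\alpha\ge2$. If $\vartheta$ is the Hölder exponent, every interval across which $\xi$ gains $\ell$ is an $(\ell,c\ell^{1/\vartheta})$-rise. Set

$$
\ell_k=k^{-2},\qquad\Lambda_k=2^k,\qquad N=14k^22^k .
$$

Then (b) holds for large $k$. Using first passage times, cut the second rise into $K=k^4$ rises of height $k^{-6}$. By (2.3), these are gates with $d=k^{-6}/2$ and $\mu=ck^{-6(\alpha+1/\vartheta)}$.

Take $m=\lceil28k^{-2}2^k\rceil$ and $r=2^{-k}$. For large $k$, (2.4) holds and

$$
E\le C\big(mk+m^22^{-k}k^2\big)=O(2^k/k).
$$

Hence $K^2e^{CE}\le e^{\Lambda_{k-1}}$ for large $k$, and Theorem 2.3 gives (3.3). ∎

## 4. From the adjoint problem to controllability

We return to (1.1). From now on, $\xi(t)=\gamma(T-t)$. Condition (H) says precisely that $\xi$ is not nonincreasing.

### 4.1. Well-posedness of (1.1)

Let $u_n$ solve (1.1) with smooth data and with coefficient $a_n(x,T-t)$. Let $v_n$ solve the regularized problem, with flux $F_n$. Integration by parts gives

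$$
(u_n(T),v_n(0))_{L^2}=(u_0,v_n(T))_{L^2}+\int_0^Tg(T-t)F_n(t)\,dt .
$$

By Lemma 2.1, $u_n(T)$ converges weakly to the element $u(T)\in L^2(0,1)$ characterized by

$$
(u(T),v(0))_{L^2}=(u_0,v(T))_{L^2}+\int_0^Tg(T-t)F(t)\,dt \tag{4.1}
$$

for all solutions $v$ of (2.1).

As usual, we take (4.1), and its analogue at each earlier time, as the definition of the solution for $u_0\in L^2(0,1)$ and $g\in L^\infty(0,T)$. By (2.2), this solution exists, is unique, and satisfies $\|u(t)\|\le\|u_0\|+\|g\|_\infty$.

### 4.2. Approximate and null controllability

Problem (1.1) is *approximately controllable* if, for every $u_0\in L^2(0,1)$, the states $u(T)$ with $g\in L^\infty(0,T)$ are dense in $L^2(0,1)$. It is *null controllable* if, for every $u_0\in L^2(0,1)$, one of these states is zero.

**Theorem 4.1.** *Let $\alpha\ge1$, and let $\gamma:[0,T]\to(0,1)$ be continuous.*

1. *If (H) fails, then (1.1) is neither approximately nor null controllable.*
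2. *If (H) holds and $\alpha<2$, then (1.1) is approximately controllable, with controls in $C_c^\infty(0,T)$.*
3. *Assume (H). Assume also that $\gamma$ is Hölder continuous, or that $\alpha<2$ and $\gamma\in C^\omega$ for a modulus satisfying (D). Then (1.1) is null controllable, with $\|g\|_\infty\le C\|u_0\|$.*

*Proof.* By (4.1), $v(0)$ is orthogonal to all the states reached from $u_0=0$ if and only if $F=0$. This remains true if only controls in $C_c^\infty(0,T)$ are used. Approximate controllability is thus equivalent to the implication $F=0\Rightarrow v(0)=0$.

Null controllability is equivalent to (3.2). Indeed, if (3.2) holds, then $F\mapsto-(u_0,v(T))_{L^2}$ is a well-defined functional, of norm at most $C\|u_0\|$, on a subspace of $L^1(0,T)$. A Hahn–Banach extension gives the control. Conversely, if (1.1) is null controllable, then (4.1) shows that the set $\{v(T):\|F\|_{L^1}\le1\}$ is weakly bounded. It is therefore bounded, which is (3.2).

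The three assertions now follow from Example 2.2, Theorem 3.1 and Theorem 3.2, respectively. ∎

### 4.3. Optimality of condition (D)

**Theorem 4.2.** *Let $1\le\alpha<2$ and $T>0$, and let $\omega$ be a modulus that does not satisfy (D). There is a nonincreasing path $\gamma\in C^\omega$, with $\gamma(0)=1/2$ and $\gamma(T)=1/4$, for which (1.1) is approximately controllable but not null controllable.*

The path will alternate rests with very quick moves. We build solutions of (2.1) that are almost absent from the swept region during each move.

Let $\Omega=[5/8,7/8]$. Let $\mathcal G(\lambda)$ be the set of smooth functions $y$ supported in $\Omega$ such that

$$
|y^{(j)}|\le e^\lambda\lambda^j(j!)^2\qquad\text{for all }j\ge0 .
$$

We use the following result of Buffe and Phung [2, Theorem 1.1]. Let $1\le\alpha<2$, and consider $-\partial_x(x^\alpha\partial_x)$ on $(0,1)$, with zero conormal derivative at $0$ and the Dirichlet condition at $1$. For every nonempty open set $O\subset(0,1)$, there are $C>0$ and $\sigma\in(0,1)$ such that

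$$
\|\phi\|^2\le Ce^{C\nu^\sigma}\int_O\phi^2\,dx \tag{4.2}
$$

for all linear combinations $\phi$ of eigenfunctions with eigenvalues at most $\nu$. There are at most $C\sqrt\nu$ such eigenvalues, see [2].

**Lemma 4.3.** *There are $p>1$ and $\lambda_*$, depending only on $\alpha\in[1,2)$ and $T$, with the following property. Let $\lambda\ge\lambda_*$, and let $0\le s<s''<s'\le T$ satisfy $s'-s''=\lambda^{-6}\le s''-s$. Let $\xi$ take values in $[1/4,1/2]$ and be constant on $[s,s'']$. Then, for each $y\in\mathcal G(\lambda)$, there is a solution of (2.1) on $[s,s']$ such that*

$$
v(s)\in\mathcal G(\lambda^p),\qquad\|v(s')-y\|+\|F\|_{L^1(s,s')}\le4e^{-\lambda}.
$$

*Proof.* Write $A(t)=\partial_x(a(\cdot,t)\partial_x)$. On $\Omega$ we have $|\partial_x^ia|\le C_0^{i+1}i!$. By Leibniz' rule, if $\lambda\ge2C_0$, multiplication by $a$ preserves a family of bounds $|f^{(j)}|\le B\lambda^{j+q}((j+q)!)^2$, $j\ge0$, up to a factor $2C_0$. Differentiation replaces $q$ by $q+1$. Hence, for $y\in\mathcal G(\lambda)$,

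$$
|\partial_x^jA(t_1)\cdots A(t_k)y|\le e^\lambda C^k\lambda^{j+2k}((j+2k)!)^2. \tag{4.3}
$$

*Step 1: the move.* Let $k_0=\lceil\lambda\rceil$. For $t\in[s'',s']$, set

$$
z(t)=\sum_{k=0}^{k_0-1}y_k(t),\qquad y_k(t)=(-1)^k\int_{t<t_1<\dots<t_k<s'}A(t_1)\cdots A(t_k)y\,dt_1\cdots dt_k,
$$

with $y_0=y$. Then $z$ is supported in $\Omega$, $z(s')=y$, and $z_t-Az=-Ay_{k_0-1}$.

Use (4.3) together with $(j+2k)!\le2^{j+2k}j!\,(2k)!$ and $((2k)!)^2/k!\le(Ck^3)^k$. This gives

$$
|\partial_x^jy_k|\le e^\lambda(4\lambda)^j(j!)^2(C/\lambda)^k\quad(k<k_0),\qquad\int_{s''}^{s'}\|Ay_{k_0-1}\|\,dt\le e^\lambda(C/\lambda)^{k_0}.
$$

For large $\lambda$, the function $\tilde y:=z(s'')$ therefore belongs to $\mathcal G(4\lambda)$, and the last integral is at most $e^{-\lambda}$.

Apply Duhamel's formula and (2.2) in the regularized problem, and pass to the limit. Since $z$ has zero flux, every solution $v$ satisfies

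$$
\|v(s')-y\|+\|F\|_{L^1(s'',s')}\le2\big(\|v(s'')-\tilde y\|+e^{-\lambda}\big). \tag{4.4}
$$

*Step 2: the rest.* Let $x_*$ be the value of $\xi$ on $[s,s'']$, and put $\tau=s''-s$. Let $\mathcal A$ be the operator $-\partial_x(a\partial_x)$ on $(x_*,1)$, with the boundary conditions described before (4.2). Let $\Pi_\nu$ be its spectral projection on $[0,\nu]$. For bounded data, the orbits of $e^{-t\mathcal A}$, extended by zero to $(0,x_*)$, are bounded solutions of (2.1) with zero flux.

By (4.3), $\|\mathcal A^{k_0}\tilde y\|\le e^{4\lambda}(C\lambda^6)^{k_0}$. So, for large $\lambda$,

$$
\|\tilde y-\Pi_{\lambda^7}\tilde y\|\le e^{-\lambda}/2 .
$$

Fix a cut-off function $0\le\chi\le1$ of Gevrey class $2$, supported in $\Omega$ and equal to $1$ on $[2/3,5/6]$. When $(x_*,1)$ is rescaled to $(0,1)$, the image of $[2/3,5/6]$ contains $(5/9,2/3)$. By (4.2), $\Pi_\nu\chi\Pi_\nu\ge C^{-1}e^{-C\nu^\sigma}$ on the range of $\Pi_\nu$, uniformly in $x_*$.

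Choose $p$ with $p-6>\max\{7,p\sigma\}$, and let $\nu=\lambda^p$. There is $\phi$ in the range of $\Pi_\nu$ such that

$$
\Pi_\nu(\chi\phi)=e^{\tau\mathcal A}\Pi_{\lambda^7}\tilde y,\qquad\|\phi\|\le C\exp(C\nu^\sigma+T\lambda^7+4\lambda).
$$

Take $v(s)=\chi\phi$. Since $\tau\nu\ge\lambda^{p-6}$, for large $\lambda$ we have

$$
\|v(s'')-\tilde y\|\le e^{-\lambda}/2+e^{-\tau\nu}\|\phi\|\le e^{-\lambda}.
$$

With (4.4), this gives the required estimate.

Finally, a normalized eigenfunction with eigenvalue at most $\nu$ solves an ordinary differential equation whose coefficients are holomorphic near $\Omega$. By Gronwall's lemma, it extends to a fixed complex neighbourhood of $\Omega$, where it is bounded by $e^{C\sqrt\nu}$. Cauchy's estimates give

$$
|(\chi\phi)^{(j)}|\le e^{C\sqrt\nu}\|\phi\|\,C^j(j!)^2 .
$$

Thus $\chi\phi\in\mathcal G(\nu)$ for large $\lambda$. ∎

*Proof of Theorem 4.2.* Put $\lambda_k=\exp(p^k)$, $\delta_k=\lambda_k^{-6}$ and $\omega_k=\omega(\delta_k)$. Then $\omega_k\to0$, and $\sum\omega_k=\infty$ by (3.1). Moreover $\omega_k/\delta_k\to\infty$, since $\omega$ is concave and fails (D).

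*Construction of the path.* We define piecewise linear functions $\xi_n$. Each is linear and increasing on finitely many disjoint closed intervals $J$, called *active*, and is constant between them. Let $h_J$ be its gain across $J$. The function $\xi_0$ goes linearly from $1/4$ to $1/2$ on $[0,T]$.

Given $\xi_n$, choose $k_n\ge n$ so large that, for all $k\ge k_n$ and all active $J$,

$$
\omega_k\le h_J/2,\qquad\omega_k/\delta_k\ge4h_J/|J| .
$$

Going through the active intervals from right to left, assign to them successive blocks of consecutive integers, starting at $k_n$, so that $\sum\omega_k\in[h_J,2h_J]$ over the block of $J$. Divide $J$ into cells, labelled from right to left by the integers of its block, with lengths proportional to $\omega_k$.

Across cell $k$, the function $\xi_n$ gains an amount $h_k\in[\omega_k/2,\omega_k]$, and the cell has length at least $2\delta_k$. Let $\xi_{n+1}$ agree with $\xi_n$ outside the cells and at their endpoints. On cell $k$, let it be constant except on the final subinterval of length $\delta_k$, where it is linear. These final subintervals are the new active intervals.

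From an active interval to any of its successors, the gain is at least halved and the slope is at least doubled. In particular, $\xi_n$ converges uniformly to a nondecreasing function $\xi$. The limit equals $\xi_n$ outside the active intervals of $\xi_n$.

*The modulus of continuity.* The difference $\xi-\xi_0$ is a sum of functions, one for each cell. The function belonging to a cell with label $k$ vanishes outside the interior of that cell, is bounded by $h_k$, and has Lipschitz constant at most $h_k/\delta_k$. It also has constant sign. By concavity, its increment between two points at distance $\tau$ is therefore at most

$$
h_k\min\{1,\tau/\delta_k\}\le\omega(\tau).
$$

Only cells whose interior contains one of the two points contribute, and they form two nested chains. Along a chain, the quantity $h_k\min\{1,\tau/\delta_k\}$ at least doubles at each step while $\delta_k>\tau$, and is at least halved at each step once $\delta_k\le\tau$. So each chain contributes at most $4\omega(\tau)$. Hence $\xi\in C^\omega$.

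*Failure of (3.2).* Fix a nonzero function $y$ of Gevrey class $2$ supported in $\Omega$. Let $n$ be so large that $\lambda_{k_n}\ge\lambda_*$ and $y\in\mathcal G(\lambda_{k_n})$. Let $k_n,\dots,k_n'$ be the labels used to construct $\xi_{n+1}$, and let $s_k$ be the right endpoint of cell $k$. Then $s_{k_n}=T$, and we set $s_{k_n'+1}=0$.

Lemma 4.3 applies on each interval $[s_{k+1},s_k]$ with $\lambda=\lambda_k$, and $\lambda_k^p=\lambda_{k+1}$. Start with the target $y$ at time $T$, and proceed backwards, taking each initial datum as the target for the preceding interval.

Let $v$ be the solution on $[0,T]$ issued from the last datum obtained. It is the concatenation of the solutions given by the lemma, plus the solutions generated by the mismatches at the times $s_k$. By (2.2),

$$
\|v(T)-y\|+\|F\|_{L^1(0,T)}\le8\sum_{k\ge k_n}e^{-\lambda_k}.
$$

The right-hand side tends to $0$ as $n\to\infty$, so (3.2) fails. For $\gamma(t)=\xi(T-t)$, problem (1.1) is therefore not null controllable. It is approximately controllable by Theorem 4.1. ∎

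**Remark 4.4.** By symmetry, Theorem 4.1 holds for a control at $x=1$, with the inequality in (H) reversed. Thus, for every $\alpha\ge1$ and every nonconstant Hölder path, the equation is null controllable from at least one of the two endpoints.

**Remark 4.5.** Let $\alpha\ge2$ and let $\gamma$ be Hölder continuous. If (H) holds on every interval $[T-\varepsilon,T]$, then (1.1) is also approximately controllable. Indeed, if $F=0$, Theorem 3.2 on $[0,\varepsilon]$ gives $v(\varepsilon)=0$ for every small $\varepsilon>0$, and hence $v(0)=0$. For $\alpha\ge2$, we have not determined whether (H) alone suffices for approximate controllability, nor the optimal modulus for null controllability.
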